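# Hidden Markov Multiarmed Bandits—Eventual Optimality of Monotone Index Policies

Claude

*Autonomous unpublished manuscript*

In a multiarmed bandit with identical hidden Markov projects whose matrices are totally positive of order 2 (TP2), the optimal action is known whenever the information states are comparable in the monotone likelihood ratio (MLR) order. This paper asks how often that happens. We show that scheduling itself orders the states. For positive observation probabilities, and under conditions on the chain and the initial states, eventual comparability obeys a zero–one law decided by the first two columns of the observation matrix. When it holds, the myopic policy, all increasing linear index policies and the Gittins index policies for all discount factors coincide after a finite random time. With $P$ projects, each makes $O(P\log P)$ suboptimal decisions in expectation over the infinite horizon, uniformly in the rewards and the discount factor. This order is sharp. For tridiagonal observation matrices it improves to $O(P)$.

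*Key words*: multiarmed bandits; partially observed Markov decision process; likelihood ratio ordering; myopic policy; compound matrices; random matrix products

*MSC2020 subject classification*: Primary: 90C40; secondary: 90B36, 15B48

**1. Introduction.** In a partially observed Markov decision process (POMDP) multiarmed bandit, a scheduler divides its time among $P$ Markov chains that it sees only through noisy measurements. An optimal scheduler selects the project whose posterior distribution, or information state, has the highest Gittins index (Gittins [4], Whittle [15]). Computing the index means solving a POMDP, so one would like to know when the computation can be avoided.

Krishnamurthy and Wahlberg [8] proved that for identical TP2 projects the index increases in the MLR order; see also Rieder and Wagner [13] and Krishnamurthy [7]. If the information states are MLR comparable, it is therefore optimal to be *opportunistic* and select the largest. With two hidden states comparability is automatic, as in the two-type bandits of Banks and Sundaram [2]. With three or more it is not. Later multistate results, which concern restless projects, either assume that the states are ordered (Meshram and Kaza [11]) or impose separation inequalities that keep them ordered at every step (Ouyang and Teneketzis [12], Wang [14]).

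The simulations in [8, §5] suggest that much more is true. The states there were comparable most of the time, and the coefficients of a linear index hardly affected the reward. For several tridiagonal models the states were comparable throughout, an observation left unproved in [8, Remark 5.1]. We ask: *along the trajectory that the scheduler itself generates, how many times does comparability fail?*

**1.1. Main results.** Our results cover every model with positive, strictly TP2 matrices, started for instance from its stationary distribution. No separation inequality is assumed.

**1.1.1. Eventual comparability and coalescence.** Theorem 4.1 shows that comparability fails only finitely often if and only if the likelihood ratio of the two lowest symbols is strictly increasing in the hidden state. In that case all policies with an MLR increasing index, run on the same sample path, merge into a single schedule. Each makes $O(P\log P)$ suboptimal decisions in expectation. Its total, unnormalized loss vanishes as the discount factor tends to one (Corollary 4.1). Kelly [6] found a simple limit of the optimal Bernoulli bandit rule as the discount factor tends to one. Here the agreement holds for each fixed discount factor.

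**1.1.2. Tridiagonal models and sharpness.** Theorem 5.1 treats the tridiagonal models simulated in [8]. Their states become permanently comparable in expected time $O(P)$. Theorem 5.2 gives a three-state model in which a linear index policy does make order $P\log P$ suboptimal decisions.

The proofs use three classical ideas. The first is that an index policy leaves idle projects at record low indices (Mandelbaum [10]). The second is to apply Perron's theorem to a compound matrix (Gantmacher and Krein [3]; see also Alseidi et al. [1]). It shows that record low states lie very close to an MLR increasing line. The third is Hölder regularity for random matrix products (Guivarc'h [5]), of which we prove the elementary version needed. It shows that different projects are far enough apart along this line to be comparable.

**2. The POMDP bandit and monotone index policies.** There are $P\ge2$ independent projects. Each has states $1,\dots,N$ with $N\ge3$, transition matrix $A=(a_{ij})$, and observation matrix $B=(b_{iy})$ on the symbols $1,\dots,M$. At time $k$ one project $u_k$ is *played*. It earns $\beta^kR(i)$ in state $i$, where $0\le\beta<1$, then makes a transition and emits a symbol. The other projects are *idle* and do not move. The expected total reward of a policy $\mu$ is $J_\mu$.

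Let $\mathcal X$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$. A prime denotes transposition. A played project with information state $x$ emits $y$ with probability $\mathbf 1'L_yx$ and moves to $T_yx$, where

$$L_y=\operatorname{diag}(b_{1y},\dots,b_{Ny})A',\qquad T_yx=\frac{L_yx}{\mathbf 1'L_yx}.$$

For a word $w=y_1\cdots y_m$, put $L_w=L_{y_m}\cdots L_{y_1}$ and $T_w=T_{y_m}\cdots T_{y_1}$.

We generate each project's symbols in advance and write $X_j^{(p)}$ for the information state of project $p$ after $j$ plays. These are independent Markov chains in the *local time* $j$. A policy only interleaves them, so all policies are defined on one probability space.

DEFINITION 2.1. Let $x\wedge\tilde x$ be the vector with entries $x(i)\tilde x(j)-x(j)\tilde x(i)$, $i<j$.

(i) Write $\tilde x\ge_r x$ if $x\wedge\tilde x\ge0$. This is the MLR order. Write $\tilde x>_r x$ if also $\tilde x\ne x$, and $\tilde x\gg x$ if every entry of $x\wedge\tilde x$ is positive. A set of states is *comparable* if $\ge_r$ orders it totally.

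(ii) A *monotone index* is a map $f$ from $\mathcal X$ to a totally ordered set such that $\tilde x>_r x$ implies $f(\tilde x)>f(x)$. The associated policy plays the lowest-numbered project among those with the largest $f$.

Any MLR nondecreasing function gives a monotone index once ties are broken by the mean $\sum_i ix(i)$. This includes the linear indices $\theta'x$ of [8] with $\theta$ nondecreasing, and in particular the myopic index $R'x$ for nondecreasing $R$. It also includes the Gittins index $\gamma$, by the following result.

THEOREM 2.1 (KRISHNAMURTHY AND WAHLBERG [8, THEOREM 4.1]). *If $R$ is nondecreasing and all $2\times2$ minors of $A$ and $B$ are nonnegative (that is, $A$ and $B$ are TP2), then $\tilde x\ge_r x$ implies $\gamma(\tilde x)\ge\gamma(x)$.*

A decision is *suboptimal* if some idle project has a strictly larger Gittins index than the played one. Except in §5.1, we assume the following.

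ASSUMPTION (A1). $R$ is nondecreasing.

ASSUMPTION (A2). $A$ is TP2, and $a_{ii}a_{i+1,i+1}>a_{i,i+1}a_{i+1,i}>0$ for $i<N$.

ASSUMPTION (A3). $B$ is TP2 with positive entries, $M\ge2$, and no two columns are proportional.

Proportional columns give the same update and can always be merged. The matrix $L=L_1$ is primitive. Let $x_*\in\mathcal X$ be its Perron vector, so that $T_1^m\to x_*$ uniformly on $\mathcal X$. For $a>0$ define $x^a\in\mathcal X$ by $x^a(i)\propto e^{ai}x_*(i)$. Every $x\gg x_*$ dominates $x^a$ for small $a$.

ASSUMPTION (A4). For some $a>0$, every initial state satisfies $X_0^{(p)}\ge_r x^a$.

The condition that decides eventual comparability is

$$b_{i2}/b_{i1}\ \text{ is strictly increasing in } i.\tag{S}$$

Positive constants $c,C$ and constants $\vartheta\in(0,1)$ may change from line to line. In §§3 and 4 they depend only on $A$, $B$ and $a$, unless stated otherwise.

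**3. The filter near its lowest state.** Let $H^{[2]}$ denote the matrix of $2\times2$ minors of a square matrix $H$. We use the standard facts [3] that $Hx\wedge H\tilde x=H^{[2]}(x\wedge\tilde x)$, and that the eigenvalues of $H^{[2]}$ are the products of pairs of eigenvalues of $H$. Since $L_y^{[2]}\ge0$, each $T_y$ preserves $\ge_r$. Since $B$ is TP2, $T_yx$ is MLR nondecreasing in $y$ (see Lovejoy [9]).

LEMMA 3.1. *Each $L_y^{[2]}$ is primitive and has a positive diagonal. In particular, $T_y$ preserves $\gg$.*

PROOF. It suffices to treat $A^{[2]}$. First suppose that $a_{il}>0$ and $i\le s\le t\le l$. The inequalities $a_{is}a_{sl}\ge a_{il}a_{ss}$ and $a_{st}a_{tl}\ge a_{sl}a_{tt}$ give $a_{st}>0$. The same argument applies below the diagonal.

Now take rows $i<j$ and columns $k<l$ with $|i-k|+|j-l|\le1$. Then $a_{ik}a_{jl}>0$, so the minor is positive if $a_{il}a_{jk}=0$. Otherwise all entries in the rectangle $[i,j]\times[k,l]$ are positive by the first paragraph. The ratio $a_{ik}a_{jl}/(a_{il}a_{jk})$ is then the product of the corresponding ratios for all adjacent $2\times2$ blocks in the rectangle. Each factor is at least one. Some block is principal, and its factor exceeds one by (A2). So the minor is again positive. Finally, any two index pairs are connected by unit steps of this kind. $\square$

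REMARK 3.1. Assumption (A4) holds for any common initial state $x$ with $T_1x<_r x$, that is, whenever the lowest symbol is bad news. Indeed $x\ge_r T_1^mx\to x_*$, so $x>_r x_*$. Primitivity of $L^{[2]}$ then gives $x\ge_r T_1^mx\gg x_*$ for large $m$. Examples are $e_N$ and the stationary distribution of $A$. The latter qualifies because $b_{i1}$ is nonincreasing and nonconstant in $i$.

**3.1. A scalar coordinate.** Order the eigenvalues $\lambda_i$ of $L$ by decreasing modulus. The column sums of $L$ are less than one. Perron's theorem for $L$ and for $L^{[2]}$ therefore gives

$$1>\lambda_1>\lambda_2>|\lambda_3|.$$

Let $x_*,v$ be right eigenvectors for $\lambda_1,\lambda_2$, and let $\ell_1>0$ and $\ell_2$ be the dual left eigenvectors. Then $x_*\wedge v$ and $\ell_1\wedge\ell_2$ are right and left eigenvectors for the Perron root of $L^{[2]}$, with inner product one. Choose the sign of $v$ so that both are positive. Define

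$$\varphi(x)=\frac{\ell_2'x}{\ell_1'x},\qquad \rho=\frac{\lambda_2}{\lambda_1}.$$

Then $\varphi(x_*)=0$ and $\varphi(T_1x)=\rho\varphi(x)$. By the Cauchy–Binet formula, for every word $w$,

$$\varphi(T_w\tilde x)-\varphi(T_wx)=\frac{(\ell_1\wedge\ell_2)'L_w^{[2]}(x\wedge\tilde x)}{(\ell_1'L_wx)(\ell_1'L_w\tilde x)}.\tag{1}$$

Taking the empty word shows that $\varphi$ is a monotone index.

For the rest of §3, assume (S). Then $T_2x_*\gg T_1x_*=x_*$. Decrease $a$ so that $T_2x_*\ge_r x^a$, and put $G=\{x:x\ge_r x^a\}$. Every visited state dominates $x_*$, so every symbol other than 1 sends the state into $G$. Hence every visited state is *accessible*, meaning that it equals $T_1^m\xi$ for some $\xi\in G$ and $m\ge0$.

Define the *depth* of an accessible state by

$$z(x)=\log\varphi(x)/\log\rho.$$

There is an integer $z_1$ such that $|z|\le z_1$ on $G$. Symbol 1 increases the depth by exactly one, and every other symbol resets it to $[-z_1,z_1]$.

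The next lemma says that at large depth, an exponentially small difference in this one coordinate forces MLR dominance.

LEMMA 3.2. *There are $\sigma\in(0,1)$, a sequence $\epsilon_n=C\sigma^n$ and an integer $n_0>z_1+3$ with $\epsilon_{n_0}<1/4$ such that the following holds. If $n\ge n_0$ and $x,\tilde x$ are accessible, then*

$$z(\tilde x)\ge n-1\quad\text{and}\quad z(x)\le z(\tilde x)-\epsilon_n\qquad\Longrightarrow\qquad x>_r\tilde x.$$

PROOF. For positive $x$ and $i<N$, put

$$r_i(x)=\log\frac{x(i+1)\,x_*(i)}{x(i)\,x_*(i+1)}.\tag{2}$$

On positive states, the MLR order is the coordinatewise order of the $r_i$. Fix $\sigma$ with $\max\{\rho,|\lambda_3|/\lambda_2\}<\sigma<1$. For $x=T_1^m\xi$, uniformly in $\xi\in G$,

$$\frac{L^m\xi}{\lambda_1^m\,\ell_1'\xi}=x_*+\rho^{z(x)}v+O\big((\rho\sigma)^m\big).$$

Let $c_i=v(i+1)/x_*(i+1)-v(i)/x_*(i)$, which is positive because $x_*\wedge v>0$. Since $|m-z(x)|\le z_1$, taking logarithms gives $r_i(x)=c_i\rho^{z(x)}(1+O(\sigma^{z(x)}))$. Thus there are $n_1$ and $C_1$ such that, whenever $z(x)\ge n_1$,

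$$r_i(x)=c_i\rho^{\,z(x)+\Delta_i(x)},\qquad |\Delta_i(x)|\le C_1\sigma^{z(x)}\le\tfrac12 .$$

Set $\epsilon_n=3C_1\sigma^{n-2}$, and suppose first that $z(x)\ge n_1$. If $z(\tilde x)-z(x)>1$, the two errors total at most 1. Otherwise both depths are at least $n-2$, and the errors total less than $\epsilon_n$. In both cases $r_i(x)>r_i(\tilde x)$ for every $i$.

If $z(x)<n_1$, then $x\ge_r T_1^mx^a$ for some $m\le n_1+z_1$. These finitely many states satisfy $T_1^mx^a\gg x_*$. Since $\tilde x\to x_*$ as $z(\tilde x)\to\infty$, they all strictly dominate $\tilde x$ if $n_0$ is large. $\square$

**3.2. The coordinate does not concentrate.**

LEMMA 3.3. *For every $C_2$ there are $C$ and $\vartheta<1$ such that*

$$\mathbf P\big(\varphi(X_n)\in I\mid X_0=x\big)\le C\vartheta^n$$

*for all $n$, all $x\in\mathcal X$ and all intervals $I$ of length at most $C_2\sigma^n$.*

PROOF. Consider the words $\omega=1^l$ and $\tilde\omega=1^{l-1}2$. As $l\to\infty$, $T_\omega\to x_*$ and $T_{\tilde\omega}\to T_2x_*\gg x_*$ uniformly. Fix $l$ so that every entry of $T_\omega x\wedge T_{\tilde\omega}\tilde x$ is at least $c$, for all $x,\tilde x\in\mathcal X$.

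Let $\delta\in(0,1)$ be a lower bound for the diagonal entries of the $L_y^{[2]}$. The denominator in (1) is at most $\max_i\ell_1(i)^2$. Therefore

$$\varphi(T_wT_{\tilde\omega}\tilde x)-\varphi(T_wT_\omega x)\ge c\,\delta^{|w|}\qquad\text{for all }w,\ x,\ \tilde x.\tag{3}$$

Call a word $w$ *feasible* if $\varphi(T_w\mathcal X)$ meets $I$. Let $w_j$ consist of the last $jl$ of the first $n$ symbols. If $\varphi(X_n)\in I$, every $w_j$ is feasible.

Suppose that $(j+1)l\le n$ and $c\delta^{jl}>|I|$. By (3), at most one of $\omega w_j$ and $\tilde\omega w_j$ is feasible. Given the hidden path, the symbols are independent, and each takes each value with probability at least $b=\min_{i,y}b_{iy}$. So, given the hidden path and $w_j$, the word $w_{j+1}$ is infeasible with probability at least $b^l$.

The two conditions on $j$ hold for $0\le j<c'n-C$, with some $c'>0$. Multiplying the conditional bounds $1-b^l$ proves the lemma. $\square$

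**4. Structural results for the scheduled trajectories.** We can now state the main result.

THEOREM 4.1. *Assume (A2)–(A4).*

(i) *If (S) fails, then under any monotone index policy, almost surely, the $P$ information states fail to be comparable at infinitely many times.*

(ii) *If (S) holds, there is a random time $K$, the same for all monotone index policies, with the following property. At every time $k\ge K$ these policies have the same joint information state and take the same action, and the $P$ states are distinct and comparable. For some $\kappa\in(0,1)$ depending only on $A$, $B$ and $a$,*

$$\mathbf P(K>k)\le CP^2k^{-\kappa}.$$

(iii) *If (S) holds, let $Q$ be the number of times at which the played state does not strictly MLR dominate every idle state. Under any monotone index policy, $\mathbf EQ\le CP\log P$.*

We need two lemmas. The first does not use (S).

LEMMA 4.1. (i) *Suppose that from time $t$ onward the played state maximizes a function $g$ over the projects. Then from time $t$ onward, no idle state has a larger value of $g$ than the state played at time $t$.*

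(ii) *Almost surely, a monotone index policy plays every project infinitely often, and $x_*$ is a limit point of the played states.*

PROOF. (i) At time $t$ no project exceeds the level in question. If at most one exceeds it, that one is played, so at most one exceeds it at the next time.

(ii) Almost surely each symbol sequence contains arbitrarily long runs of 1s, so $x_*$ is a limit point of each trajectory. Some project is played infinitely often, which gives the second claim. Also $X_j^{(p)}\ge_r T_1^jx^a\gg x_*$. A project left at $X_j^{(p)}$ forever would therefore at some time strictly dominate the played state, which is impossible. $\square$

Under (S), write $Z_j=z(X_j)$ for a single project. For $n\ge n_0$ define

$$\tau_n=\min\{j:Z_j\ge n\},\qquad W_n=\{j\le\tau_{n+1}:Z_j>n-2\}.$$

Given the past, the next $m$ symbols all equal 1 with probability $\mathbf 1'L^mX_j$. By Perron's theorem,

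$$c\lambda_1^m\le\mathbf 1'L^mx\le C\lambda_1^m\qquad(x\in\mathcal X).\tag{4}$$

Any $n+z_1$ consecutive 1s lead to depth at least $n$. Considering disjoint blocks of this length gives

$$\mathbf E\tau_n\le Cn\lambda_1^{-n}.\tag{5}$$

Call the pair $(p,j)$ *$n$-crowded* if $j\in W_n^{(p)}$ and $|Z_j^{(p)}-Z_i^{(q)}|<\epsilon_n$ for some $q\ne p$ and $i\in W_n^{(q)}$.

LEMMA 4.2. *Under (S), the expected number of $n$-crowded pairs is at most $CP\min\{1,P\vartheta^n\}$.*

PROOF. If $j\in W_n$ and the next three symbols are 1s, then $\tau_{n+1}\le j+3$. So each element of $W_n$, given the past, is among the last four elements with probability at least $b^3$. Hence $\mathbf E|W_n|\le4/b^3$. By independence of the projects, it now suffices to show that for every real $\zeta$,

$$\mathbf P\big(|Z_j-\zeta|<\epsilon_n\text{ for some }j\in W_n\big)\le C\vartheta^n.\tag{6}$$

Suppose that such a $j$ exists. Let $t$ be the last local time up to $j$ at which a symbol other than 1 was received, with $t=0$ if there is none. Then $X_t\in G$ and

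$$j-t=Z_j-Z_t\ge n-2-z_1>0.$$

In particular $t<\tau_{n+1}$. Moreover $Z_t\in[-z_1,z_1]$ lies within $\epsilon_n$ of $\zeta+\mathbb Z$. So $\varphi(X_t)$ belongs to a nonrandom set $V$ that is a union of boundedly many intervals of length at most $C\sigma^n$.

By (4), the probability in (6) is at most

$$C\lambda_1^n\sum_{t\ge0}\mathbf P\big(\tau_{n+1}>t,\ \varphi(X_t)\in V\big).$$

For $t\ge n$, condition on the past at local time $t-n$. Lemma 3.3 bounds the summand by $C\vartheta^n\mathbf P(\tau_{n+1}>t-n)$. The total is thus at most $C\lambda_1^n(n+\vartheta^n\mathbf E\tau_{n+1})$. By (5) this is at most $Cn(\lambda_1^n+\vartheta^n)$, which gives (6) with a larger $\vartheta<1$. $\square$

PROOF OF THEOREM 4.1. We begin with (ii) and (iii). Let $D_k$ be the largest depth of a state played at times $0,\dots,k$. Say that $k$ is in *phase* $n$ if $n\le D_k<n+1$. The sequence $D_k$ is nondecreasing, and at most $\sum_p\tau_n^{(p)}$ times precede phase $n$.

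We claim that *in phase $n\ge n_0$, any two projects either have strictly MLR ordered states or are both at $n$-crowded local times.*

By Lemma 4.1(i), no idle state strictly dominates the played state of depth $D_k$. By Lemma 3.2, every idle state therefore has depth greater than $D_k-\epsilon_n>n-1$. No state of depth at least $n+1$ has been played, so the local time of each project $p$ is at most $\tau_{n+1}^{(p)}$.

Of any two projects at least one is idle, so the larger of their depths exceeds $n-1$. If the depths differ by at least $\epsilon_n$, Lemma 3.2 orders the states strictly. Otherwise both depths exceed $n-2$, both local times lie in their sets $W_n$, and both are $n$-crowded. This proves the claim.

*Statement (iii).* The played state is never strictly dominated. By the claim, each time in phase $n\ge n_0$ that is counted by $Q$ is a play of an $n$-crowded pair. Each pair is played only once, so

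$$\mathbf EQ\le\sum_p\mathbf E\tau_{n_0}^{(p)}+CP\sum_{n\ge n_0}\min\{1,P\vartheta^n\}\le CP\log P.$$

*Statement (ii).* Let $\nu$ be the least $n\ge n_0$ such that no pair is $m$-crowded for any $m\ge n$. Lemma 4.2 gives $\mathbf P(\nu>n)\le CP^2\vartheta^n$. Put

$$K=\sum_p\tau_\nu^{(p)}.$$

This definition does not involve the policy.

Fix a monotone index policy, and let $k$ be the first time it plays a state of depth at least $\nu$. Above $z_1$ depths rise only by unit steps, so $k$ is in phase $\nu$. By the claim, the states are strictly ordered at all times from $k$ onward. The policy plays the largest, which has the least depth.

At time $k$, therefore, all projects have depth at least $\nu$, and none has yet been played at such a depth. Their local times are exactly $\tau_\nu^{(p)}$, and $k=K$. So the joint state at time $K$ is the same for all these policies, and all later actions are forced.

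Finally, (5) and Markov's inequality give

$$\mathbf P(K>k)\le CP^2\vartheta^n+CPn\lambda_1^{-n}/k.$$

Taking $n=\lfloor\log k/(2\log(1/\lambda_1))\rfloor$ yields the tail bound.

*Statement (i).* Let $\Omega$ be the event that the states are comparable at all large times. By Lemma 4.1(ii) and (A2), all states eventually have positive entries. The coordinates (2) are then defined, and they are positive because $X_j^{(p)}\ge_r T_1^jx^a\gg x_*$. On $\Omega$ the played state eventually maximizes every coordinate. By Lemma 4.1, all coordinates of the idle states then tend to zero.

Since (S) fails and the first two columns of $B$ are not proportional, there are indices $i,j$ and a constant $c>0$ such that

$$r_i(T_2x)=r_i(T_1x),\qquad r_j(T_2x)=r_j(T_1x)+c$$

for all positive $x$.

On $\Omega$ it happens infinitely often that the played state $x$ and some idle state $\tilde x$ satisfy $r_i(T_1x)<r_i(\tilde x)$. Otherwise, since $T_yx\ge_r T_1x$, the minimum of $r_i$ over the projects would eventually be nondecreasing. But this minimum is positive and tends to zero.

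At all sufficiently late times of this kind,

$$r_i(T_2x)<r_i(\tilde x),\qquad r_j(T_2x)\ge c>r_j(\tilde x).$$

Thus on $\Omega$ there are infinitely many times at which symbol 2 would destroy comparability. These times are recognizable from the past, and symbol 2 always has conditional probability at least $b$. By the conditional Borel–Cantelli lemma, it occurs at infinitely many of them almost surely. Hence $\mathbf P(\Omega)=0$. $\square$

COROLLARY 4.1. *Assume (A1)–(A4) and (S), and let $\mu$ be a monotone index policy. Its expected number of suboptimal decisions is at most $CP\log P$, with $C$ independent of $R$, $\beta$ and $\mu$. If $J^*$ is the optimal reward, then*

$$0\le J^*-J_\mu\le C_3(1-\beta)^\kappa,$$

*where $C_3$ may depend on $R$ and $P$, but not on $\beta$ or $\mu$.*

PROOF. The first statement follows from Theorems 2.1 and 4.1(iii).

For the second, irreducibility of $A$ lets us write $R=g\mathbf 1+h-Ah$ with $g\in\mathbb R$ and $h\in\mathbb R^N$. Let $H_k$ be the sum of $h'x$ over the $P$ information states at time $k$. The expected undiscounted reward at time $k$ is $g+\mathbf E(H_k-H_{k+1})$. Hence

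$$J_\mu=\frac g{1-\beta}+H_0-(1-\beta)\sum_{k\ge1}\beta^{k-1}\mathbf EH_k.$$

Compare $\mu$ with the optimal monotone index policy built from $\gamma$. The variables $H_k$ are bounded, and they agree under the two policies when $k\ge K$. The difference in reward is thus at most a constant times $(1-\beta)\sum_{k\ge1}\beta^{k-1}k^{-\kappa}=O((1-\beta)^\kappa)$. $\square$

**4.1. Discussion.** The policies do not agree merely by settling on one project. By Lemma 4.1(ii) they switch infinitely often, and after time $K$ they make every switch simultaneously.

Some condition such as (A4) is needed. If two projects start at incomparable states strictly below $x_*$ and a third starts above $x_*$, the first two are never played.

**5. Examples.**

**5.1. Tridiagonal observation matrices.** Keep (A1) and (A2). Replace (A3) by the following: $B$ is an $N\times N$ TP2 matrix, $b_{iy}>0$ exactly when $|i-y|\le1$, and $b_{11}b_{22}>b_{12}b_{21}$.

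Let $E$ be the edge of $\mathcal X$ joining $e_1$ and $e_2$. Let $x_*\in E$ be the Perron vector of the leading $2\times2$ block of $L_1$, which is positive. Write $o(x)=x(2)/x(1)$, with $o(x)=\infty$ if $x(1)=0$.

THEOREM 5.1. *Suppose that $o(X_0^{(p)})\ge\bar o>o(x_*)$ for all $p$. Then there is a random time $K$ from which onward the states are comparable and all monotone index policies coincide. Moreover $\mathbf EK\le CP$, with $C$ depending only on $A$, $B$ and $\bar o$.*

PROOF. Decrease $\bar o$ so that $\bar o\le o(x_*)b_{11}b_{22}/(b_{12}b_{21})$, and put $\Sigma=\{e\in E:o(e)<\bar o\}$. For $e\in E$ with $o(e)$ finite, $x\ge_r e$ holds exactly when $o(x)\ge o(e)$.

Let $x\ge_r x_*$, so that $A'x\ge_r A'x_*$. Whenever the updates are defined,

$$T_1x\in E,\qquad o(T_1x)\ge o(x_*),\qquad o(T_2x)\ge\bar o,\qquad o(T_yx)=\infty\quad(y\ge3).$$

By induction, every visited state outside $\Sigma$ has $o\ge\bar o$. It therefore strictly dominates all of $\Sigma$.

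Since $T_1^m\to x_*$ uniformly on $E$, a fixed number of consecutive 1s brings any state into $\Sigma$. From any hidden state, the chain can descend to state 1 and emit such a run in a bounded number of steps, with probability bounded below. So each project's hitting time of $\Sigma$ has bounded mean. Let $K$ be the sum of these hitting times.

A project in $\Sigma$ is never played while another is outside. Hence at time $K$ every project is at its first visit to $\Sigma$, whatever the policy, and afterward at most one is outside. As $\Sigma$ is totally ordered, the states remain comparable and the actions are forced. $\square$

REMARK 5.1. The three-state and four-state models of [8, §5] satisfy these assumptions, with $o(x_*)\approx0.014$ and $0.13$, respectively. The theorem applies to every initial state used there except $e_1$. It proves the eventual form of the observation in [8, Remark 5.1]. The positive failure rates reported in [8] show that an initial transient cannot be excluded in general.

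**5.2. The order $P\log P$ is attained.** Let $N=3$, $M=5$, and let $\eta>0$ be small. Take

$$A=\frac14\begin{bmatrix}3&1&0\\1&2&1\\0&1&3\end{bmatrix},\qquad 
B=\frac1{10}\begin{bmatrix}3&1&1&1&4\\2&1&e^{2\eta}&e^{3\eta}&7-e^{2\eta}-e^{3\eta}\\1&1&e^{3\eta}&e^{6\eta}&8-e^{3\eta}-e^{6\eta}\end{bmatrix}.$$

Start every project from the uniform distribution, which is stationary. Then (A2)–(A4) and (S) hold.

THEOREM 5.2. *Fix a sufficiently small $\eta>0$ and any strictly increasing $\theta$. There are increasing reward vectors $R^+,R^-$ and constants $c,\beta_0>0$ with the following property. For all $\beta\le\beta_0$ and all large $P$, the policy with index $\theta'x$ makes at least $cP\log P$ suboptimal decisions in expectation for one of $R^+,R^-$.*

PROOF. *Step 1: Geometry.* Use the coordinates

$$t=\big(\log(x(2)/x(1)),\ \log(x(3)/x(2))\big),$$

in which $\ge_r$ is the coordinatewise order. For $y=2,3,4$,

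$$T_yt=\begin{bmatrix}1/2&1/4\\1/4&1/2\end{bmatrix}t+O(\|t\|^2)+\eta d_y,\qquad d_2=(0,0),\quad d_3=(2,1),\quad d_4=(3,3).$$

For small $\eta$, these smooth maps are contractions of a fixed ball about 0, with ratio at most $4/5$. Their fixed points are

$$\xi_2=0,\qquad \xi_3=\eta(20/3,16/3)+O(\eta^2),\qquad \xi_4=\eta(12,12)+O(\eta^2).$$

Here $\xi_2$ is the initial state. Also

$$T_2\xi_4=\eta(9,9)+O(\eta^2)\ \ge_r\ \eta(3,3)=T_4\xi_2.\tag{7}$$

Let $\mathcal O$ be the set of states $T_w\xi_2$, where $w$ ranges over the words in the symbols 2 and 4. It lies within $O(\eta)$ of the origin. Each of these two symbols multiplies $t_1-t_2$ by $1/4$ and adds $O(\eta^2)$, so $\mathcal O$ lies within $O(\eta^2)$ of the diagonal. Hence $\xi_3$ has a closed neighborhood $U$ at positive distance from $\mathcal O$, with $\xi_4\gg\xi\gg\xi_2$ for all $\xi\in U$.

The matrix $L$ does not depend on $\eta$. Scale $v$ so that $z(\xi_2)=1/2$, and take $\eta$ so small that $1/4<z<3/4$ on $\mathcal O\cup U$. From now on, constants may depend on $\eta$ and $\theta$.

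*Step 2: Pairs that the linear index misranks.* Let $\psi$ be MLR nondecreasing. By (7), the intervals $(\psi(T_y\xi_2),\psi(T_y\xi_4)]$, $y=2,4$, cover $(\psi(\xi_2),\psi(\xi_4)]$. By induction, so do the intervals $(\psi(T_w\xi_2),\psi(T_w\xi_4)]$, $w\in\{2,4\}^l$.

Apply this with $\psi=\theta'T_1^n$ and a given $\xi\in U$. Since $L$ is nonsingular, $T_1$ is bi-Lipschitz on $\mathcal X$, with some constant $\Lambda\ge1$. We obtain $w\in\{2,4\}^l$ for which $x=T_1^n\xi$ and $\tilde x=T_1^nT_w\xi_2$ satisfy

$$0<\theta'(x-\tilde x)\le C\Lambda^n(4/5)^l,\qquad \|x-\tilde x\|\ge c\Lambda^{-n}.\tag{8}$$

Let $d$ be a unit vector orthogonal to $\mathbf 1$ and $\theta$. Choose $\eta_1>0$ so that $R^\pm=\theta\pm\eta_1d$ are increasing, and add a constant to make them nonnegative. Take $l=C_4n$ with $C_4$ a large integer. By (8), the direction of $\tilde x-x$ is then as close as we wish to $d$ or $-d$. So for one $R\in\{R^+,R^-\}$,

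$$R'(\tilde x-x)\ge\tfrac12\eta_1\|\tilde x-x\|.$$

Normalized as a reward rate, the Gittins index is [4]

$$\gamma(x)=\max_{\tau\ge1}\frac{\mathbf E_x\sum_{k<\tau}\beta^kR(s_k)}{\mathbf E_x\sum_{k<\tau}\beta^k},$$

where $s_k$ is the hidden state and $\tau$ is a stopping time of the observations. Let $\tau$ attain the maximum at $x$, and put

$$\alpha(i)=\mathbf E\Big[\sum_{k<\tau}\beta^k\big(R(s_k)-\gamma(x)\big)\,\Big|\,s_0=i\Big].$$

Then $\alpha'x=0$ and $\alpha=R-\gamma(x)\mathbf 1+O(\beta)$, uniformly in $x$. Thus $\alpha'\tilde x\ge(\eta_1/2-C\beta)\|\tilde x-x\|>0$ for $\beta\le\beta_0$. Using the same $\tau$ from $\tilde x$ gives

$$\theta'\tilde x<\theta'x\qquad\text{but}\qquad\gamma(\tilde x)>\gamma(x).\tag{9}$$

*Step 3: Such pairs are met.* Fix $m$ with $T_3^m\mathcal X\subset U$, which is possible because $L_3$ is primitive. For $n\ge n_0$, call a project *$n$-marked* if its symbols up to $\tau_n$ end with $3^m1^n$.

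If $\tau_n>j$ and the next symbols are $3^m1^n$, then $\tau_n=j+m+n$. These events are disjoint, so (4) gives

$$\mathbf P(n\text{-marked})\ge c\lambda_1^n\,\mathbf E\tau_n.$$

On the other hand, some $j<\tau_n$ is followed by $n-z_1$ consecutive 1s, so (4) also gives $1\le C\lambda_1^n\mathbf E\tau_n$. Hence a project is $n$-marked with probability at least $c$.

Condition on the trajectory of an $n$-marked project $p$. Its state at local time $\tau_n$ is $x=T_1^n\xi$ with $\xi\in U$. Choose $w$ and $\tilde x$ as in Step 2. The probability that the symbols of some project $q\ne p$ begin with $w1^n$ is at least

$$1-\big(1-b^{(C_4+1)n}\big)^{P-1}.$$

This exceeds $1/2$ for $n\le c\log P$ and large $P$.

Suppose that such a $q$ exists. All states of $p$ before $x$, and all states of $q$ before $\tilde x$, have depth less than $n$. Since $z(x)>n+1/4$, Lemma 3.2 shows that they strictly dominate $x$.

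By Lemma 4.1(ii), $x$ is eventually played. At that time $q$ must have reached $\tilde x$, because its earlier states have larger indices than $x$. It cannot have left $\tilde x$, because the index of $p$ has so far been at least $\theta'x>\theta'\tilde x$. By (9), this decision is suboptimal for $R^+$ or for $R^-$.

Distinct pairs $(p,n)$ give distinct decisions, and the policy does not depend on the rewards. Summing over $p$ and over $n_0\le n\le c\log P$ proves the theorem. $\square$

**6. Conclusion.** MLR comparability has served as a hypothesis for the optimality of opportunistic scheduling. Under (A2)–(A4), scheduling produces it permanently exactly when (S) holds. The Gittins index is then needed for only $O(P\log P)$ decisions in expectation, and this order cannot be improved. We have not optimized the constants, and the early decisions can still matter under heavy discounting. Observation matrices with zero patterns other than the tridiagonal one are not treated here.
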